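# Limits of incentive coordination for non-convex optimal control problems

Claude

*Autonomous unpublished manuscript*

A non-convex optimal control problem is split along the time axis. The subproblems, each solved to global optimality, are coordinated by terminal incentives from a smooth coercive family. It is asked which families never give the high-level problem a spurious local minimum. The problems are smooth, coercive and one-stage controllable, with state dimension $n\ge2$. For the class whose stage costs have curvature at most $L>0$ in the initial state, such a family is shown to need at least $n$ parameters per stage and curvature at least $L$ everywhere. The families with exactly $n$ parameters are classified: each is a fixed convex function plus a linear price. A single two-stage problem is constructed on which, among all smooth penalties $\varphi(x-p)$ of at least linear growth, only quadratics avoid spurious minima under every tie-breaking rule. Finally, for families with the twist and convexity properties usual in optimal transport, the absence of spurious minima on all problems whose costs the family majorizes is shown to be equivalent to the weak Ma–Trudinger–Wang condition.

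## 1. Introduction

In time decomposition (Chang and Luh 1985), a long control problem is replaced by short subproblems and a high-level problem that coordinates them. Linear terminal incentives suffice in the convex case (Chang *et al.* 1987). For non-convex problems, Bromberg *et al.* (1989) introduced the incentive $\frac12Q|x|^2+p\cdot x$. They proved that high-level local minima correspond to local minima of the original problem when $Q$ is large, the low-level solutions depend continuously on $p$, and the optimal stage costs are $C^2$.

Tang *et al.* (1991) proved an equivalence theorem for a mixed coordination scheme. Quadratic terminal penalties reappear in the overlapping decompositions of Na *et al.* (2022, 2024), and Kim *et al.* (2024) compare local solutions of dynamic programming with those of the undecomposed problem. Each of these works analyses a given scheme.

The present work asks whether another family of incentives could do better. A family is called *faithful* if every high-level local minimum yields a local minimum of the original problem. Subproblems are solved globally, and their solutions are allowed to jump. Under the assumptions of § 2, three results are obtained.

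1. A family that is regular in the sense of § 4 is faithful on all the problems it dominates if and only if it satisfies the weak Ma–Trudinger–Wang (MTW) condition (Theorem 1). If the condition fails, a spurious minimum occurs in a problem with only one stationary point.
2. Faithfulness on all problems of curvature at most $L$ requires at least $n$ parameters and curvature at least $L$. With $n$ parameters it forces the form $\varphi(x)+\pi(p)\cdot x+\kappa(p)$ (Theorem 2). The quadratic incentive with $Q=L$ attains both lower bounds.
3. One fixed two-stage problem defeats every smooth non-quadratic penalty $\varphi(x-p)$ of at least linear growth, at every weight, when ties are broken in the coordinator's favour (Theorem 3).

The MTW condition comes from the regularity theory of optimal transport (Ma *et al.* 2005, Trudinger and Wang 2009, Loeper 2009). A stronger condition, non-negative cross-curvature, characterizes the convexity of screening problems (Figalli *et al.* 2011). It also enters the convergence theory of descent methods with general costs (Léger and Aubin-Frankowski 2023). The majorization step of § 4 is standard for such methods; see also Toland (1978) and Oikonomidis *et al.* (2025). The positive half of Theorem 1 combines that step with Loeper's maximum principle. The characterization of faithfulness, the lower bounds and the constructions appear to be new.

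## 2. Problem formulation

Throughout, $n\ge2$ and 'smooth' means $C^\infty$. For a symmetric matrix $S$, the inequality $S\le L$ means that all eigenvalues are at most $L$. The inequalities $S<L$ and $S\ge L$ are read in the same way.

*Basic problem:* (P)

$$\min_u J,\qquad J=\sum_{j=0}^{M-1}g_j(x_j,u_j),\qquad x_{j+1}=f_j(x_j,u_j)\in\mathbb R^n,\qquad x_0\text{ given}\tag{2.1}$$

*Assumption 1: One-stage controllability*

There is a smooth diffeomorphism $(x_j,u_j)\mapsto(x_j,x_{j+1},w_j)$ between Euclidean spaces, where $w_j$ collects the remaining control variables, if any. In these variables the stage cost is a smooth function $\hat g_j(x,y,w)$.

*Assumption 2: Coercivity*

Each $\hat g_j$ is bounded below and tends to $\infty$ as $|(y,w)|\to\infty$, uniformly for $x$ in compact sets.

One may thus regard $J$ as a function of the unconstrained trajectory $v=(x_{j+1},w_j)_{0\le j<M}$.

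*Definition 1: Incentive family*

A $k$-parameter family is a smooth function $I(y,p)$ on $\mathbb R^n\times P$, where $P\subset\mathbb R^k$ is non-empty, open and connected. It is required that $I(y,p)\to\infty$ as $|y|\to\infty$, uniformly for $p$ in compact sets. Subscripts on $I$ denote derivatives.

*Subproblem:* (P − j)

$$\min_{y,w}\ \hat g_j(x_j,y,w)+I(y,p_j)\tag{2.2}$$

A *solver* is any rule that selects a global minimizer $(x_{j+1},w_j)$ of (2.2) as a function of $(j,x_j,p_j)$. Solving the subproblems in order gives a trajectory $v(p)$, where $p=(p_0,\dots,p_{M-1})$.

*Incentive coordination:* (P − H)

$$\min_{p\in P^M}J^I(p),\qquad J^I(p)=J(v(p))\tag{2.3}$$

*Definition 2: Faithful family*

A local minimizer $p^*$ of $J^I$ is *spurious* if $v(p^*)$ is not a local minimizer of $J$. The family is *faithful* on a problem if no solver produces a spurious local minimizer. It is faithful on a class if it is faithful on every member.

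*Definition 3: The class $\mathcal C_L$*

For $L>0$, the class $\mathcal C_L$ consists of all problems, of any horizon, with $\nabla_x^2\hat g_j\le L$ everywhere for $1\le j<M$.

*Remark 1*

This bound is one-sided and involves only the initial state, so the subproblems may be arbitrarily non-convex. A problem with linear dynamics, full-row-rank input matrices and cost Hessians bounded above satisfies it for some $L$.

*Remark 2*

Faithfulness is one direction of the equivalence considered by Bromberg *et al.* (1989), and a global minimizer is in particular a local one. The negative results below therefore also apply to the full equivalence and to any larger class of solvers. They do not contradict that paper, which assumes continuity and chooses $Q$ after the problem is given.

## 3. Construction of spurious local minima

This section gives three constructions. The first exploits a shortage of parameters, and the second a shortage of curvature. The third exploits the shape of the level sets of the cost in the coordinates $I_p(\cdot,p)$. Two elementary facts, Lemmas A1 and A2, are proved in the Appendix.

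*Definition 4: Test problem*

Fix $p^\circ\in P$ and a global minimizer $y^\circ$ of $I(\cdot,p^\circ)$. Let $h(y,w)$ be smooth and coercive, where $w$ may be absent, and let $V$ be smooth and bounded below. The test problem $(h,V)$ has $M=2$ and

$$\hat g_0(x,y,w)=h(y,w),\qquad \hat g_1(x,y)=V(x)+|y-y^\circ|^2\tag{3.1}$$

It belongs to $\mathcal C_L$ exactly when $\nabla^2V\le L$. A *response* to $p\in P$ is a global minimizer of $h+I(\cdot,p)$. Let $K(p)$ be the value of $h+V$ at the response selected by the solver.

With $p_1=p^\circ$, the second subproblem has the unique solution $y^\circ$, so the last term of (3.1) takes its least value. Suppose that $\bar p$ is a local minimizer of $K$, and that the selected response is not a local minimizer of $h+V$. Then $(\bar p,p^\circ)$ is spurious.

By coercivity, responses are bounded for $p$ in a compact set, and limits of responses are responses. In particular, if every response to $\bar p$ has $y=x$, then all responses have $y\to x$ as $p\to\bar p$. This will be used without further comment.

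**Lemma 1**

Let $I$ be faithful on $\mathcal C_L$, and fix $x$ and $\bar p$. Put
$$h(y)=\tfrac a2|y-x|^2-I_y(x,\bar p)\cdot(y-x)$$
with $a$ sufficiently large. Near $\bar p$ the response $y(p)$ is unique and smooth, and $y(B)$ is a neighbourhood of $x$ for every small closed ball $B$ centred at $\bar p$. Consequently $k\ge n$, and the set
$$P'=\{p:\ I_{yp}(y,p)\text{ has rank }n\text{ for some }y\}$$
is dense in $P$.

*Proof*

Since $I(\cdot,\bar p)$ is smooth and bounded below, there is a $C>0$ such that
$$I(y,\bar p)-I(x,\bar p)-I_y(x,\bar p)\cdot(y-x)\ge-C|y-x|^2\quad\text{for all }y$$
For $a>2C$, the point $x$ is the only response to $\bar p$, and it is a non-degenerate minimizer. The implicit function theorem gives a unique smooth response near $\bar p$, with

$$Dy(p)=-(a\,\mathrm{Id}+I_{yy})^{-1}I_{yp}\quad\text{evaluated at }(y(p),p)\tag{3.2}$$

Suppose that the compact set $y(B)$ is not a neighbourhood of $x$. Choose a smooth $\rho\ge0$ whose zero set is $y(B)$. The Hessian of $-h-\rho$ at $x$ is negative definite. Lemma A1 therefore gives a $V$ with $\nabla^2V\le L$ and $h+V=\text{const}-\rho$ near $x$. Then $K$ is constant near $\bar p$, while $x$ is not a local minimizer of $h+V$. This contradicts faithfulness.

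Thus $y(B)$ has positive measure. By Sard's theorem, $Dy$ has rank $n$ somewhere in $B$. The remaining assertions follow from (3.2). □

**Lemma 2**

Let $k$ be arbitrary. If some $I_{yy}(x,\bar p)$ has an eigenvalue less than $L$, there is a test problem in $\mathcal C_L$ that has a spurious local minimizer for every solver.

*Proof*

Take Euclidean coordinates $y=(y_1,y_2,y')$ centred at $x$, in which $S=I_{yy}(x,\bar p)$ is diagonal and $S_{22}<L$. Choose $b,A>0$ with $S_{22}+2b<L$ and $S_{ii}-2A<L$ for $i\ne2$. With a scalar $w$, define
$$N(y)=A(y_1^2+|y'|^2),\qquad \Phi(y)=-N(y)+b\left(y_2^2-\tfrac34y_1^2\right)$$
$$H(y,w)=N(y)+b\left(y_1^2+y_2^2-\frac{4w}{1+w^2}\,y_1y_2\right)+(w^2-1)^2$$
The minimum over $w$ is attained at $w=1$ or $w=-1$, and

$$\min_wH(y,w)=N(y)+b(|y_2|-|y_1|)^2\tag{3.3}$$

By Lemma A1 there is a $V$ with $\nabla^2V\le L$ that equals $I(\cdot,\bar p)+\Phi+c$ on a ball $U$ about $0$, for some constant $c$. Put $h=H-I(\cdot,\bar p)+\rho$. Here $\rho(y)\ge0$ is smooth, vanishes on $U$, and is large enough that $\rho-I(\cdot,\bar p)$ is bounded below. Then $h$ is coercive, and the responses to $\bar p$ are $(0,\pm1)$.

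For $p$ near $\bar p$, the function $D=I(\cdot,p)-I(\cdot,\bar p)$ satisfies $\|\nabla^2D\|\le b/50$ on $U$. Any response has $y$ near $0$, and $y$ minimizes the sum of (3.3) and $D$ over $U$.

Suppose that $|y_2|<|y_1|$. Then $y=\mu y^++(1-\mu)y^-$, where $y^\pm=(y_1,\pm|y_1|,y')\in U$ and $0<\mu<1$. Comparison with $y^\pm$ gives
$$b(|y_1|-|y_2|)^2\le\mu D(y^+)+(1-\mu)D(y^-)-D(y)\le\frac b{100}\,y_1^2$$
Hence every response satisfies $|y_2|\ge0.9|y_1|$, and
$$K(p)=c+b\left[(|y_2|-|y_1|)^2+y_2^2-\tfrac34y_1^2\right]\ge c=K(\bar p)$$
However, for $w=\pm1$ and $y=(s,ws/2,0)$ with $s$ small, one has $h+V=c-bs^2/4$. Neither response to $\bar p$ is a local minimizer of $h+V$. □

For the third construction let $k=n$, fix $\bar p$, and put $\theta(y)=I_p(y,\bar p)$. Given a function $V$ and a point $x$ at which $D\theta(x)$ is invertible, define

$$\Phi=V-I(\cdot,\bar p),\qquad\xi=\nabla\Phi(x)\tag{3.4 a}$$

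$$\Gamma(\eta)=D\theta(x)^{-1}D^2\theta(x)[\eta,\eta],\qquad\sigma(\eta)=\nabla^2\Phi(x)[\eta,\eta]-\xi\cdot\Gamma(\eta)\tag{3.4 b}$$

Near $x$ one may regard $\Phi$ as a function of $\theta$. By the chain rule, $\xi\cdot\eta$ and $\sigma(\eta)$ are its first and second derivatives in the direction $D\theta(x)\eta$.

**Lemma 3**

Let $V$ be smooth and bounded below. Suppose that $\xi\ne0$ and that $\sigma(\eta)>0$ for some $\eta\perp\xi$. Then there is a smooth coercive $h(y)$ with the following properties.

(a) The only response to $\bar p$ is $x$.

(b) For $p\ne\bar p$ near $\bar p$, every response $y$ satisfies $(h+V)(y)>(h+V)(x)$.

(c) The function $h+V$ has exactly one stationary point. It is a non-degenerate global minimizer, and it differs from $x$.

In particular, the test problem has only one stationary point, yet it has a spurious local minimizer for every solver.

*Proof*

Write $\sigma=\sigma(\eta)$. Choose an invertible matrix $T$ such that, in the local coordinates $z=T(\theta(y)-\theta(x))$,
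$$\Phi-\Phi(x)=z_n+O(|z|^2),\qquad\partial_1^2\Phi(0)=\sigma$$
This is possible because $\xi\neq0$ and $\eta\perp\xi$. Put

$$s=(z_1,\dots,z_{n-1}),\qquad t=\Phi-\Phi(x)-\tfrac\sigma4|s|^2,\qquad H=\tfrac12t^2+|s|^6\tag{3.5}$$

The pair $(s,t)$ is also a local coordinate system, so $H>0$ in a punctured neighbourhood of $x$.

Let $\chi\ge0$ be a smooth cut-off, supported in the coordinate neighbourhood and equal to $1$ near $x$. Put $G=\chi H+\Phi$, so that $\nabla G(x)=\xi$. Choose $r>0$ so small that, for $0<|y-x|\le2r$,
$$\chi=1,\qquad H>0,\qquad|\nabla G|\ge\tfrac12|\xi|,\qquad\|\nabla^2G\|\le\frac{|\xi|}{4r}$$
where the derivatives are taken in $y$.

Next choose a smooth non-decreasing function $\omega$ on $[0,\infty)$ that vanishes exactly on $[0,r]$ and satisfies
$$\tau\omega(\tau)>1+|\nabla G(y)|+|I_y(y,\bar p)|\quad\text{whenever }\tau=|y-x|\ge2r$$
Define
$$\rho(y)=\int_0^{|y-x|}\tau\omega(\tau)\,d\tau,\qquad h=\chi H+\rho-I(\cdot,\bar p)$$
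Then $h$ is smooth and coercive. The function $h+I(\cdot,\bar p)=\chi H+\rho$ is non-negative and vanishes only at $x$, which proves (a).

To prove (b), let $\delta=p-\bar p$ be small and non-zero. A response lies near $x$. In the coordinates $z$ it is a local minimizer of
$$H(z)+\delta\cdot T^{-1}z+R(z,\delta)$$
where the first two $z$-derivatives of $R$ are $O(|\delta|^2)$, by Taylor's formula in $p$. The first-order condition gives

$$|\delta|\le C|\nabla H|\le C'(|t|+|s|^5)\tag{3.6}$$

In particular, $z\ne0$.

Apply the second-order condition in the direction $e=e_1-(\partial_1t/\partial_nt)e_n$, which is orthogonal to $\nabla t$. Together with (3.6), it gives

$$0\le t\,\nabla^2t[e,e]+30|s|^4+C(t^2+|s|^{10})\tag{3.7}$$

As $z\to0$, the factor $\nabla^2t[e,e]$ tends to $\sigma/2>0$. If $t<0$, the term $Ct^2$ can therefore be absorbed into the first term of (3.7). It follows in all cases that $t\ge-C''|s|^4$. Since $(s,t)$ is small and non-zero,
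$$\Phi(y)-\Phi(x)=t+\tfrac\sigma4|s|^2>0$$
Near $x$ one has $h+V=H+\Phi\ge\Phi$, with equality at $x$. This proves (b).

To prove (c), note that $h+V=G+\rho$. With $\tau=|y-x|$, one has $\nabla\rho=\omega(\tau)(y-x)$ and $\nabla^2\rho\ge\omega(\tau)$. At a stationary point, $\tau\omega(\tau)=|\nabla G|$. This forces $\tau<2r$, and then $\tau>0$ and $\omega(\tau)>|\xi|/(4r)$. Hence every stationary point differs from $x$ and is a non-degenerate local minimizer.

Because $h+V$ is coercive, every trajectory of its descending gradient flow converges to one of these points. Their basins are open, are disjoint, and cover the connected set $\mathbb R^n$. There is therefore exactly one. □

## 4. Faithful coordination and the Ma–Trudinger–Wang condition

This section shows that, for regular families and dominated problems, the obstruction of Lemma 3 is the only one. Lemma 4 recalls Loeper's maximum principle, and Lemma 5 turns it into a descent property that survives jumps of the response.

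*Definition 5: Domination*

A parameter $q$ *dominates* $V$ at $x$ if
$$V(y)-V(x)\le I(y,q)-I(x,q)\quad\text{for all }y$$
The function $V$ is *dominated* if such a $q$ exists at every $x$. This is the notion of $c$-concavity from optimal transport. A problem is dominated if every function $\hat g_j(\cdot,y,w)$ with $1\le j<M$ is dominated.

*Definition 6: Regular family*

A family is *regular* if it satisfies the following conditions.

- One has $k=n$, and $I_{yp}$ is everywhere invertible.
- Each map $p\mapsto I_y(x,p)$ and each map $y\mapsto I_p(y,p)$ is injective and has a convex image.
- The zero function is dominated.

*Definition 7: Weak MTW condition*

For a regular family, let $p(x,\lambda)$ be the solution of $I_y(x,p)=\lambda$. The weak MTW condition holds if, for all $x$ and $\eta$, the function

$$\alpha(\lambda)=I_{yy}(x,p(x,\lambda))[\eta,\eta]\tag{4.1}$$

is concave on every segment of $I_y(x,P)$ orthogonal to $\eta$.

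Take $V=I(\cdot,q)$ in (3.4) and put $\lambda=I_y(x,\bar p)$, so that $\lambda+\xi=I_y(x,q)$. The derivative of $p(x,\cdot)$ at $\lambda$ is $D\theta(x)^{-\mathsf T}$, and hence $\nabla\alpha(\lambda)\cdot\xi=\xi\cdot\Gamma(\eta)$. Therefore

$$\sigma(\eta)=\alpha(\lambda+\xi)-\alpha(\lambda)-\nabla\alpha(\lambda)\cdot\xi\tag{4.2}$$

Thus the weak MTW condition says exactly that $\sigma(\eta)\le0$ for all $x,\bar p,q$ and all $\eta\perp\xi$.

Given $x$ and $p\ne q$, define $p(t)$ and $D_t$ for $0\le t\le1$ by

$$I_y(x,p(t))=(1-t)I_y(x,p)+tI_y(x,q),\qquad D_t(y)=I(y,p(t))-I(x,p(t))\tag{4.3}$$

The next lemma is due to Loeper (2009); see also Loeper and Trudinger (2020). A proof is included for completeness. It follows the differential-inequality method of Kim and McCann (2010) and Villani (2009, Chapter 12).

**Lemma 4**

If a regular family satisfies the weak MTW condition, then $D_t(y)\ge\min\{D_0(y),D_1(y)\}$ for all $y$ and $t$.

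*Proof*

Fix $0<t<1$. Use the global coordinates $\theta=I_p(\cdot,p(t))$, whose range is convex. Let $F$ be either of the functions
$$I(\cdot,p)-I(\cdot,p(t)),\qquad I(\cdot,q)-I(\cdot,p(t))$$
written in these coordinates. By injectivity, $\nabla F$ never vanishes. By (4.2), $\nabla^2F[e,e]\le0$ whenever $e\perp\nabla F$.

Let $f(\tau)$, $0\le\tau\le1$, be the restriction of $F$ to the segment from $\theta(x)$ to $\theta(y)$. Split the direction of the segment into its components along and orthogonal to $\nabla F$. Compactness then gives $f''\le C|f'|$. By Gronwall's inequality, $f'(0)\le0$ implies $f'\le0$ throughout. Hence $f(1)>f(0)$ implies $f'(0)>0$.

If $D_t(y)<\min\{D_0(y),D_1(y)\}$, then $f(1)>f(0)$ for both choices of $F$. This is impossible, because by (4.3) their gradients at $x$ point in opposite directions. □

**Lemma 5**

Under the hypotheses of Lemma 4, let $h$ be smooth and coercive, and let $(x,w^*)$ be a response to $p$. Suppose that $q\ne p$ dominates $V$ at $x$. Then, for $0<t\le1$, every response $(y,w)$ to $p(t)$ satisfies
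$$h(y,w)+V(y)<h(x,w^*)+V(x)$$

*Proof*

One has $\nabla_yh(x,w^*)=-I_y(x,p)\ne-I_y(x,p(t))$, so $(x,w^*)$ is not a response to $p(t)$. With $\Delta=h(y,w)-h(x,w^*)$, it follows that
$$\Delta+D_t(y)<0\le\Delta+D_0(y)$$
Thus $D_t(y)<D_0(y)$, and Lemma 4 gives $D_1(y)\le D_t(y)$. By domination,
$$\Delta+V(y)-V(x)\le\Delta+D_1(y)<0$$
as required. □

**Theorem 1**

A regular family is faithful on all dominated problems if and only if it satisfies the weak MTW condition.

If the condition holds, then also $\inf J^I=\inf J$ for every dominated problem and every solver. If it fails, there is a dominated two-stage problem with exactly one stationary point that has a spurious local minimizer for every solver.

*Proof*

Suppose that the condition fails. By (4.2), the hypotheses of Lemma 3 hold with $V=I(\cdot,q)$ for some $x,\bar p,q,\eta$. This $V$ is dominated by $q$ at every point, so Lemma 3 supplies the required problem.

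Now suppose that the condition holds, and fix a dominated problem and a solver. For a trajectory $\bar v=(\bar x_{j+1},\bar w_j)_j$, put
$$V_j=\hat g_{j+1}(\cdot,\bar x_{j+2},\bar w_{j+1})\quad(j<M-1),\qquad V_{M-1}=0$$
Let $q_j(\bar v)$ dominate $V_j$ at $\bar x_{j+1}$. It is the unique solution of $I_y(\bar x_{j+1},q)=\nabla V_j(\bar x_{j+1})$. By the inverse function theorem, $q(\bar v)=(q_j(\bar v))_j$ is continuous in $\bar v$.

Given $p\in P^M$, write $v(p)=(x_{j+1},w_j)_j$. Let $v^j$ take its first $j$ pairs from $v(p)$ and the others from $\bar v$. Then $v^0=\bar v$, $v^M=v(p)$, and

$$J(v^{j+1})-J(v^j)=\hat g_j(x_j,x_{j+1},w_j)+V_j(x_{j+1})-\hat g_j(x_j,\bar x_{j+1},\bar w_j)-V_j(\bar x_{j+1})\tag{4.4}$$

If $p_j=q_j(\bar v)$, this difference is non-positive. Indeed, replacing $V_j$ by $I(\cdot,p_j)$ can only increase it, and $(x_{j+1},w_j)$ solves (2.2). Summation gives

$$J^I(q(\bar v))\le J(\bar v)\quad\text{for every }\bar v\tag{4.5}$$

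so the two infima are equal.

Let $p^*$ be a local minimizer of $J^I$, and take $\bar v=v(p^*)$. It is claimed that $p^*=q(\bar v)$. Otherwise, let $j$ be the last index with $p_j^*\ne q_j(\bar v)$. Move $p_j^*$ an arbitrarily small distance towards $q_j(\bar v)$ along the path (4.3), with $x=\bar x_{j+1}$, and keep the other incentives fixed. The differences (4.4) are zero before stage $j$, negative at stage $j$ by Lemma 5, and non-positive afterwards. Thus $J^I$ strictly decreases, which is a contradiction.

For $v$ near $\bar v$, the incentive $q(v)$ is therefore near $p^*$. By (4.5),
$$J(v)\ge J^I(q(v))\ge J^I(p^*)=J(\bar v)$$
Hence $p^*$ is not spurious. □

*Remark 3*

Both cases occur among familiar penalties. Put $z=y-p$. The families $Q(1+|z|^2)^{1/2}$ and $Q(\frac12|z|^2+\frac14|z|^4)$ are regular, and the MTW condition does not depend on the weight $Q>0$. Take $Q=1$.

For the first family,
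$$\alpha(\lambda)=(1-|\lambda|^2)^{1/2}\left(|\eta|^2-(\lambda\cdot\eta)^2\right)$$
so the condition holds (Ma *et al.* 2005). For the second, $\alpha=(1+|z|^2)|\eta|^2$ on any line through the origin orthogonal to $\eta\neq0$. A positive non-constant function on a whole line is not concave, so the condition fails.

## 5. Optimality and rigidity of quadratic incentives

The class of problems is now fixed independently of the family. Theorem 2 gives the lower bounds and the classification, with no regularity assumed of the family. Theorem 3 then shows that, for penalties centred at a target, a single problem detects every failure.

**Theorem 2**

Let $L>0$, and let $I$ be a $k$-parameter family.

(a) If $I$ is faithful on $\mathcal C_L$, then $k\ge n$ and $I_{yy}\ge L$ everywhere.

(b) If $k=n$, then $I$ is faithful on $\mathcal C_L$ if and only if

$$I(y,p)=\varphi(y)+\pi(p)\cdot y+\kappa(p)\tag{5.1}$$

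where $\varphi,\pi,\kappa$ are smooth, $\nabla^2\varphi\ge L$, and $\pi:P\to\mathbb R^n$ is an open map.

The necessary conditions already follow from faithfulness on the two-stage problems in $\mathcal C_L$.

*Proof*

Part (a) follows from Lemmas 1 and 2, whose proofs use only test problems.

For necessity in (b), fix $\bar p$ in the set $P'$ of Lemma 1, and let $\theta=I_p(\cdot,\bar p)$. Suppose that $\Gamma(\eta)$ is not a multiple of $\eta$, for some $\eta$ and some $x$ at which $D\theta(x)$ is invertible. Then there is a $\xi_0\perp\eta$ with $\xi_0\cdot\Gamma(\eta)<0$.

For any $N>0$, Lemma A1 gives a $V$ with $\nabla^2V\le L$ that is affine near $x$, with gradient $I_y(x,\bar p)+N\xi_0$. For this $V$,

$$\xi=N\xi_0,\qquad\sigma(\eta)=-I_{yy}(x,\bar p)[\eta,\eta]-N\xi_0\cdot\Gamma(\eta)\tag{5.2}$$

For large $N$ one has $\sigma(\eta)>0$, and Lemma 3 contradicts faithfulness.

Hence $\Gamma(\eta)$ is always a multiple of $\eta$, and $\theta$ is affine by Lemma A2. Since $P'$ is dense, $I_{yyp}$ vanishes identically. Since $P$ is connected, $I_{yy}$ does not depend on $p$. This gives (5.1), and $\nabla^2\varphi\ge L$ by (a).

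The response in Lemma 1 satisfies $\pi(p)=-\nabla(h+\varphi)(y(p))$, and $\nabla(h+\varphi)$ is a local diffeomorphism. Thus $\pi(B)$ is a neighbourhood of $\pi(\bar p)$ for every $\bar p\in P$ and every small ball $B$ about it. The map $\pi$ is therefore open.

For sufficiency, first consider $I_0(y,\lambda)=\varphi(y)+\lambda\cdot y$, with $\lambda\in\mathbb R^n$. If $\nabla^2V\le L$, then $V-\varphi$ is concave, so $\lambda=\nabla(V-\varphi)(x)$ dominates $V$ at $x$. It follows that $I_0$ is regular and that every problem in $\mathcal C_L$ is dominated. The function (4.1) is constant, so $I_0$ is faithful on $\mathcal C_L$ by Theorem 1.

Now fix a solver for (5.1), and let $p^*$ minimize $J^I$ on a product of open neighbourhoods $N_j$ of the $p_j^*$. Each $\pi(N_j)$ is open. For each $\lambda\in\pi(N_j)$ choose a preimage in $N_j$, taking $p_j^*$ for $\lambda=\pi(p_j^*)$. Define a solver for $I_0$ by calling the given solver at these preimages, and arbitrarily elsewhere. Then $(\pi(p_j^*))_j$ is a local minimizer of $J^{I_0}$ with the same trajectory as $p^*$. Hence $p^*$ is not spurious. □

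**Corollary 1**

The family $\frac12L|y|^2+p\cdot y$ is faithful on $\mathcal C_L$. No family faithful on $\mathcal C_L$ has fewer parameters, or smaller curvature at any point in any direction. No family, whatever its number of parameters, is faithful on all problems satisfying Assumptions 1 and 2.

*Proof*

The first two statements are contained in Theorem 2. For the last, let $L\to\infty$ in part (a). □

In particular, making the weight $Q\in(0,\infty)$ an additional high-level variable does not remove all spurious minima.

*Definition 8: Shape*

A *shape* is a smooth function $\varphi$ on $\mathbb R^n$ such that $\varphi(z)\ge|z|/m-m$ for some positive integer $m$. Its *target family* is $I(y,p)=\varphi(y-p)$, with $P=\mathbb R^n$. Given $L>0$, a shape is *good* if it is a quadratic polynomial with $\nabla^2\varphi\ge L$, and *bad* otherwise.

Every smooth coercive convex function is a shape. If a shape $\varphi$ is not quadratic, then $Q\varphi$ is bad for every $Q>0$.

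**Lemma 6**

For the target family of a bad shape, there are $\bar p$, $h$ and $V$ satisfying (a)–(c) of Lemma 3 with $x=0$. Moreover, $V$ is non-negative, has compact support, and satisfies $\nabla^2V\le L$.

*Proof*

For $|\lambda|<1/m$, the function $\varphi(z)-\lambda\cdot z$ attains its minimum. The image of $\nabla\varphi$ thus contains a ball, so $\nabla^2\varphi$ is invertible somewhere by Sard's theorem.

Suppose that $\varphi$ is not quadratic. Lemma A2, applied to $-\nabla\varphi$, gives a point $z_0$ at which $\nabla^2\varphi$ is invertible and some $\Gamma(\eta)$ is not a multiple of $\eta$. Take $\bar p=-z_0$, and choose $V$ as in (5.2) with $N$ large.

Suppose that $\varphi$ is quadratic. Then $\Gamma=0$, and $\nabla^2\varphi$ has an eigenvector $\eta$ with eigenvalue $\mu<L$. Take $\bar p=0$ and $\mu<\ell<L$. By Lemma A1, choose $V$ with $\nabla^2V(0)=\ell\,\mathrm{Id}$ and with a gradient at $0$ such that $0\ne\xi\perp\eta$.

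In both cases $\sigma(\eta)>0$, and Lemma 3 applies. □

**Theorem 3**

For each $n\ge2$ and $L>0$, there is one two-stage problem in $\mathcal C_L$ on which the target family of a shape is faithful if and only if the shape is good.

For every bad shape, a solver that breaks ties in favour of the total cost produces a high-level local minimizer whose trajectory is not even stationary for (P).

*Proof*

Good shapes have the form (5.1), so they are faithful on all of $\mathcal C_L$. For bad shapes, the examples of Lemma 6 are first shown to be stable. Countably many of them are then placed far apart in one problem.

*Stability.* Let $\varphi$ be bad, and take $\bar p,h,V$ from Lemma 6. Choose a closed ball $Y$ about $0$, of radius at most $1$, that contains no stationary point of $h+V$. Choose a closed ball $B$ about $\bar p$ so small that all responses to $p\in B$ lie in the interior of $Y$, and that Lemma 3(b) holds on $\partial B$.

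There is a $\delta\in(0,1)$ such that every shape $\psi$ with $|\psi-\varphi|<\delta$ on the compact set $\{y-p:y\in2Y,\ p\in B\}$ has the following two properties.

(i) For $p\in B$, all minimizers of $h+\psi(\cdot-p)$ over $2Y$ lie in $Y$.

(ii) The value of $h+V$ at any such minimizer for $p\in\partial B$ exceeds its value at any such minimizer for $\bar p$.

Indeed, as $\delta\to0$, limits of these minimizers are responses for $\varphi$. Failure of (i) along a sequence would give a response outside the interior of $Y$. Failure of (ii) would contradict Lemma 3(a) and (b). Denote this neighbourhood of $\varphi$ by $U_\varphi$.

*A countable list.* Let $\mathcal B_m$ be the set of bad shapes satisfying $\varphi(z)\ge|z|/m-m$. Under locally uniform convergence it is separable and metrizable. It is therefore covered by countably many of the open sets $U_\varphi$.

Collecting these covers over all $m$ gives data $(m_i,\varphi_i,h_i,V_i,Y_i,B_i)$, $i\ge1$, such that every bad shape belongs to $\mathcal B_{m_i}\cap U_{\varphi_i}$ for some $i$.

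*Assembly.* Add a constant to $h_i$ so that $h_i\ge i$ on $2Y_i$, and put
$$E_i=h_i(0)+1+\max_{p\in B_i}\varphi_i(-p)$$
Choose $R_i>2$ so that $V_i$ is supported in $|y|<R_i$ and
$$|y-p|/m_i-m_i>E_i\quad\text{for }|y|\ge R_i,\ p\in B_i$$
Choose centres $a_i$ successively so that the balls $Z_i=\{|y-a_i|\le R_i\}$ are disjoint and
$$|y|^2>\max\Big\{E_i+m_i,\ \max_{2Y_i}h_i\Big\}\quad\text{on }Z_i$$
Since $|y|^2>i$ on $Z_i$, these balls form a locally finite family.

Let $\chi_i$ be a smooth function with values in $[0,1]$, equal to $1$ on $Y_i$ and supported in $2Y_i$. Define

$$V_*(y)=\sum_iV_i(y-a_i),\qquad h_*(y)=|y|^2+\sum_i\chi_i(y-a_i)\left(h_i(y-a_i)-|y|^2\right)\tag{5.3}$$

Both functions are smooth and non-negative, and $\nabla^2V_*\le L$. The function $h_*$ is at least $i$ on $Z_i$ and equals $|y|^2$ outside these balls, so it is coercive.

The required problem is (3.1) with data $(h_*,V_*)$ and $y^\circ=0$. This choice of $y^\circ$ serves every shape $\psi$, since one can take $-p^\circ$ to be a global minimizer of $\psi$.

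*Verification.* Let $\psi\in\mathcal B_{m_i}\cap U_{\varphi_i}$ and $p\in B_i$. Consider the function
$$y\mapsto h_*(a_i+y)+\psi(y-p)$$
It is less than $E_i$ at $y=0$. It exceeds $E_i$ for $|y|\ge R_i$, by the choice of $R_i$. It also exceeds $E_i$ at the remaining points outside $2Y_i$, by the choice of $a_i$. On $2Y_i$ it is at least $h_i(y)+\psi(y-p)$, with equality on $Y_i$.

By (i), the responses to $a_i+p$ are therefore exactly the translates by $a_i$ of the minimizers described there.

The pairs consisting of an incentive in $a_i+B_i$ and a response to it form a compact set. Minimize $h_*+V_*$ over this set. By (ii), the minimizing incentive lies in the interior of $a_i+B_i$. It is thus a local minimizer of $K$ for any solver that selects a response with the least value of $h_*+V_*$. The selected response lies in $a_i+Y_i$, where $\nabla(h_*+V_*)\ne0$. □

*Remark 4*

The tie-breaking rule is used only to ensure that the local infimum is attained. For every solver, (ii) gives a ball of first-stage incentives on whose boundary $K$ is higher than at its centre, although no incentive in the ball induces a stationary trajectory. The construction (5.3) does use the unboundedness of the state space.

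## 6. Conclusion

For smooth, coercive, one-stage controllable problems with $n\ge2$ and globally solved subproblems, the quadratic incentive is extremal. Among the families faithful on $\mathcal C_L$, it attains both the least number of parameters and the least curvature. Every faithful family with that number of parameters is a fixed convex function plus a linear price. Among smooth target penalties of at least linear growth, only quadratics are faithful, and one problem excludes all the others. For regular families and the problems they dominate, the exact limit is the weak MTW condition.

Two matters are left open. For more than $n$ parameters, only the necessary conditions of Theorem 2(a) have been proved, and no classification. Also, the positive results rely on global solution of the subproblems, and they say nothing about the cost of computing a high-level minimum.

## Appendix

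**Lemma A1**

Let $L>0$, and let $V_0$ be smooth near $x$ with $\nabla^2V_0(x)<L$. There is a smooth, compactly supported $V\ge0$ on $\mathbb R^n$ such that $\nabla^2V\le L$ and $V-V_0$ is constant near $x$.

*Proof*

Take $x=0$, $b=\nabla V_0(0)$ and $R(y)=V_0(y)-V_0(0)-b\cdot y$. There are $\ell\in(0,L)$ and $r,C>0$ such that, for $|y|\le r$,
$$\nabla^2R\le\ell,\qquad|\nabla R|\le C|y|,\qquad|R|\le C|y|^2$$
Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\varepsilon<1$ put
$$\chi(y)=\beta\big(3+\varepsilon\log(|y|/r)\big),\qquad\chi(0)=1$$
This function equals $1$ near $0$ and is supported in $|y|<r$. It satisfies $|\nabla\chi|\le C'\varepsilon/|y|$ and $\|\nabla^2\chi\|\le C'\varepsilon/|y|^2$. Hence $\nabla^2(\chi R)\le\ell+C''\varepsilon\le L$ for small $\varepsilon$.

Now set
$$V(y)=\beta(|y|/N)\big(b\cdot y+\chi R+(2|b|+1)N\big)$$
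For large $N$ this function is non-negative. Its Hessian equals $\nabla^2(\chi R)$ for $|y|\le N$ and is $O(1/N)$ elsewhere. □

The next lemma is a differential form of the classical fact that a projective map without poles is affine.

**Lemma A2**

Let $\theta:\mathbb R^n\to\mathbb R^n$ be smooth, with $n\ge2$, and let $\Omega=\{\det D\theta\ne0\}$ be non-empty. Suppose that, on $\Omega$, $D^2\theta[\eta,\eta]$ is a multiple of $D\theta\,\eta$ for every $\eta$. Then $\theta$ is affine.

*Proof*

Subscripts on $\theta$ denote partial derivatives in an orthonormal frame. On $\Omega$ the vectors $\theta_i$ form a basis, and $\theta_{ii}=2b_i\theta_i$ for some smooth functions $b_i$. For $i\ne l$, apply the hypothesis to $\eta=e_i+\tau e_l$ and compare powers of $\tau$. This gives

$$\theta_{il}=b_i\theta_l+b_l\theta_i\tag{A 1}$$

which also holds for $i=l$. Taking a trace yields $(n+1)b=\nabla\log|\det D\theta|$. In particular, the vector $b$ does not depend on the frame.

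For $l\ne i$, compare the coefficients of $\theta_l$ in the identity $\partial_l\theta_{ii}=\partial_i\theta_{il}$. One finds $2b_i^2=\partial_ib_i+b_i^2$, that is, $\partial_ib_i=b_i^2$.

Suppose that $\gamma=|b(x)|>0$ at some $x\in\Omega$, and take $e_1=b(x)/\gamma$. Along $x+\tau e_1$, for as long as this ray stays in $\Omega$,
$$b_1=\frac\gamma{1-\gamma\tau},\qquad|\det D\theta|=\frac{|\det D\theta(x)|}{(1-\gamma\tau)^{n+1}}$$
The determinant grows in modulus, so the ray stays in $\Omega$ for $0\le\tau<1/\gamma$. The determinant is then unbounded as $\tau\to1/\gamma$, which is impossible.

Hence $b=0$, and $D\theta$ is constant on each component of $\Omega$. Such a component is both open and closed, and so equals $\mathbb R^n$. □

## References

BROMBERG, M., CHANG, T.-S., and LUH, P. B., 1989, Quadratic incentive coordination for non-convex optimal control problems. Part 1. Theory. *Int. J. Control*, **49**, 433.

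CHANG, T.-S., JIN, X. X., and LUH, P. B., 1987, A parallel algorithm for large-scale convex optimal control problems. *Proc. American Control Conf.*, Minneapolis, p. 1975.

CHANG, T.-S., and LUH, P. B., 1985, On the decomposition and coordination of large-scale dynamic control problems. *Proc. 24th I.E.E.E. Conf. on Decision and Control*, p. 1484.

FIGALLI, A., KIM, Y.-H., and MCCANN, R. J., 2011, When is multidimensional screening a convex program? *J. Econ. Theory*, **146**, 454.

KIM, J., DING, Y., BI, Y., and LAVAEI, J., 2024, The landscape of deterministic and stochastic optimal control problems: one-shot optimization versus dynamic programming. arXiv:2409.00655.

KIM, Y.-H., and MCCANN, R. J., 2010, Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.*, **12**, 1009.

LÉGER, F., and AUBIN-FRANKOWSKI, P.-C., 2023, Gradient descent with a general cost. arXiv:2305.04917.

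LOEPER, G., 2009, On the regularity of solutions of optimal transportation problems. *Acta Math.*, **202**, 241.

LOEPER, G., and TRUDINGER, N. S., 2020, Weak formulation of the MTW condition and convexity properties of potentials. arXiv:2007.02665.

MA, X.-N., TRUDINGER, N. S., and WANG, X.-J., 2005, Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.*, **177**, 151.

NA, S., ANITESCU, M., and KOLAR, M., 2024, A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming. *Math. Oper. Res.*; arXiv:2107.11560.

NA, S., SHIN, S., ANITESCU, M., and ZAVALA, V. M., 2022, On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. *I.E.E.E. Trans. Autom. Control*; arXiv:2005.06674.

OIKONOMIDIS, K., LAUDE, E., and PATRINOS, P., 2025, Forward-backward splitting under the light of generalized convexity. arXiv:2503.18098.

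TANG, J., LUH, P. B., and CHANG, T.-S., 1991, Mixed coordination method for long-horizon optimal control problems. *Int. J. Control*, **53**, 1395.

TOLAND, J. F., 1978, Duality in nonconvex optimization. *J. Math. Anal. Appl.*, **66**, 399.

TRUDINGER, N. S., and WANG, X.-J., 2009, On the second boundary value problem for Monge–Ampère type equations and optimal transportation. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5), **8**, 143.

VILLANI, C., 2009, *Optimal Transport: Old and New* (Berlin: Springer).
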